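# Selecting Features Faster than Learning from Them: Dependence Maximization with Bounded Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce a kernel dependence criterion for feature selection, obtained by reweighting ridge regression so that its matrix has zero diagonal. Suppose that the kernels on data and labels are bounded, and that one of $n\ge2$ candidate feature sets is sufficient, with a regression function of Hilbert space norm at most one. Given $m$ observations, the maximizer of the criterion then loses $O((\log n/m^2)^{1/3}+\log n/m)$ in squared-error Bayes risk, with any fixed confidence. This holds in any dimension and under any dependence among the features, although learning the regression function cannot in general be faster than $m^{-1/2}$. A refined bound depends only on the spectrum of the kernel on the sufficient set. For selection among disjoint groups, that bound is minimax optimal up to universal constants and an additive $O(\log m/m)$, for every kernel and marginal distribution whose second eigenvalue is at least $\log n/m$.

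**Keywords:** kernel methods, feature selection, dependence measure, filter methods, minimax rates

## 1. Introduction

We observe $m\ge2$ independent copies $(x_i,y_i)$ of a pair $(x,y)$. The input has $d$ features, indexed by $\mathcal S$, and $x_T$ denotes its restriction to $T\subseteq\mathcal S$. Labels are represented by the feature map $\psi$ of a label kernel, with values in a separable Hilbert space $\mathcal G$ and $\|\psi(y)\|\le1$. This covers binary, multiclass, bounded real and structured labels. Put

$$\eta_T(x)=\mathbf E[\psi(y)\mid x_T],\qquad \eta=\eta_{\mathcal S},\qquad V(T)=\mathbf E\|\eta_T(x)\|^2 .$$

Keeping only the features in $T$ increases the squared-error Bayes risk by

$$\Delta(T)=V(\mathcal S)-V(T)=\mathbf E\|\eta(x)-\eta_T(x)\|^2 .$$

We call $\Delta(T)$ the *loss* of $T$, and we call $T$ *sufficient* if its loss is zero. For $\psi(y)=y\in\{\pm1\}$, the Bayes classification error grows by at most $\sqrt{\Delta(T)}/2$.

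Let $\mathcal C$ be a family of $n$ candidate sets, such as all sets of $t$ features. Dependence maximization (Song et al., 2012) selects

$$\hat T=\arg\max_{T\in\mathcal C}Q(T),\tag{1}$$

where $Q(T)$ is computed from the labels and the features in $T$. We ask how small $\Delta(\hat T)$ can be, and which criterion makes it that small.

### 1.1 Requirements on a Criterion

Song et al. (2012) require two properties of a criterion and verify them for the Hilbert-Schmidt Independence Criterion (HSIC).

**I:** It detects nonlinear as well as linear dependence.

**II:** It concentrates around its population value.

These do not ensure that the selected features are good. Liu and Ruan (2024) show that the population maximizer of HSIC can omit necessary features. Conditional covariance criteria are consistent (Fukumizu et al., 2009; Chen et al., 2017), but consistency does not say how much data selection needs. We therefore add a third requirement.

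**III:** Its maximizer has the smallest loss that any selection rule can guarantee.

Two natural approaches stop at order $m^{-1/2}$. Estimating each $V(T)$ and adding the errors gives no better bound. Training a predictor on each candidate and comparing the risks can incur a loss of that order (Section 5.2).

### 1.2 Selection at the Optimal Rate

We construct a Hollow Ridge Criterion (HRC) that has properties I and II and, in the settings described below, property III. All kernels are bounded by one. Suppose that some candidate is sufficient and that its regression function has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of that candidate. With $u=\log(6n/\delta)$, Theorem 7 gives

$$\Delta(\hat T)\le C\left[\Big(\frac{B^2u}{m^2}\Big)^{1/3}+\frac{B^2+u}{m}\right]\tag{2}$$

with probability $1-\delta$. Here and below, $C$ and $c$ are positive universal constants. The distribution of the features is unknown and unrestricted, the label noise may depend on $x$, and no smoothness is required of the other candidates. If no candidate is sufficient, the bound persists as an oracle inequality with leading constant one.

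The same algorithm adapts to the spectrum of the kernel. Where learning $D$ effective parameters costs $D/m$, selection pays only $\sqrt{Du}/m$ for them. For disjoint groups, $B=1$ and second eigenvalue at least $\log n/m$, Theorem 10 gives a lower bound for each kernel and marginal that matches up to constants and an additive $\log m/m$. Theorem 11 shows that all three terms of (2) are needed for some kernel, the term $B^2/m$ up to a factor $m^\varepsilon$. To our knowledge, no dimension-free rate faster than $m^{-1/2}$ was known for this problem with noisy labels and an unrestricted feature distribution.

Section 2 defines HRC and establishes properties I and II. Section 3 gives the selection algorithms and their guarantees, and Section 4 the lower bounds. Section 5 relates the results to other approaches. The longest lower bound argument is in Appendix A.

## 2. A Measure of Dependence

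Let $L$ be the label kernel matrix, $L_{ij}=\langle\psi(y_i),\psi(y_j)\rangle$. Boldface denotes the vector of values of a function at the $m$ observations. For $\mathbf a,\mathbf a'\in\mathcal G^m$ and a real matrix $M$, we write $\langle\mathbf a,M\mathbf a'\rangle=\sum_{ij}M_{ij}\langle a_i,a'_j\rangle$. The norms $\|M\|$ and $\|M\|_F$ are the operator and Frobenius norms.

### 2.1 Hollow Ridge Criterion (HRC)

Call an $m\times m$ matrix $G\succeq0$ *admissible for $T$* if $G_{ii}\le1/4$ for all $i$ and $G$ is a measurable function of $(x_{1,T},\dots,x_{m,T})$. Define

$$R=(I+G)^{-1},\qquad N(G)=\operatorname{tr}(I-R),\qquad b(T,G)=\langle\boldsymbol\eta_T,R\boldsymbol\eta_T\rangle .$$

Thus $N(G)$ is the number of degrees of freedom of ridge regression with kernel matrix $G$, and $b(T,G)$ is its optimal objective value on noiseless labels.

The ridge fit $\operatorname{tr}((I-R)L)$ contains self-interaction terms whose total weight is $N(G)$. We remove them by giving each observation its own regularization parameter.

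**Lemma 1 (Unit Diagonal)** *Let $G\succeq0$ with $G_{ii}\le1/4$. There is exactly one $\theta\in[3/4,1]^m$ for which $M=(G+\operatorname{diag}\theta)^{-1}$ has unit diagonal. With $A=I-M$,*

$$R\preceq M\preceq\tfrac43R,\qquad\|A\|\le1,\qquad\|A\|_F^2\le2N(G).$$

**Proof** Let $e_i$ be the $i$th unit vector. For $\theta\in[3/4,1]^m$ put

$$v_i(\theta)=\min_{w:\,w_i=0}\Big\{(e_i-w)^\top G(e_i-w)+\sum_j\theta_jw_j^2\Big\}.$$

Every positive definite $Z$ satisfies $1/(Z^{-1})_{ii}=\min\{z^\top Zz:z_i=1\}$. Hence $1/M_{ii}=\theta_i+v_i(\theta)$, and $M$ has unit diagonal exactly when $\theta=\mathbf 1-v(\theta)$.

Taking $w=0$ shows that $0\le v_i\le1/4$, so the minimizing $w$ has $\|w\|^2\le1/3$. Inserting the minimizer for one parameter vector into the objective for another gives

$$|v_i(\theta)-v_i(\theta')|\le\tfrac13\|\theta-\theta'\|_\infty .$$

Thus $\theta\mapsto\mathbf 1-v(\theta)$ is a contraction of $[3/4,1]^m$ and has a unique fixed point.

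The bounds on $M$ follow from $\frac34(I+G)\preceq G+\operatorname{diag}\theta\preceq I+G$, and they imply $\|A\|\le1$. Finally, $A=(I-R)-(M-R)$. Both terms lie between $0$ and $I$, and both have trace $N(G)$ because $\operatorname{tr}M=m$. Their inner product is nonnegative, so $\|A\|_F^2\le2N(G)$. ∎

The matrix $A$ is hollow, that is, its diagonal is zero. For a confidence parameter $u>0$ we define HRC as

$$Q(T,G)=\frac1m\Big(\operatorname{tr}AL-13\|A\|_F\sqrt u\Big).\tag{3}$$

### 2.2 Kernels on Data

Each candidate $T$ has a kernel $k_T\le1$ with feature map $\phi_T$ into a separable RKHS. Let $\mathcal F_T$ consist of the functions $f(x)=F\phi_T(x_T)$, where $F$ is a Hilbert-Schmidt operator into $\mathcal G$. Write $\|f\|_T$ for the least Hilbert-Schmidt norm of such an $F$. For real labels this is the usual RKHS norm.

Let $K$ be the kernel matrix of $k_T$. For $\tau\ge4$ we use

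$$G_\tau=(K/\tau-I)_+ ,$$

where the positive part is applied to the eigenvalues.

**Lemma 2 (Bias and Rank)** *The matrix $G_\tau$ is admissible for $T$, and $N(G_\tau)\le\operatorname{rank}G_\tau\le m/\tau$. For every $f\in\mathcal F_T$,*

$$\sqrt{b(T,G_\tau)}\le\Big(\sum_i\|\eta_T(x_i)-f(x_i)\|^2\Big)^{1/2}+\sqrt\tau\,\|f\|_T .$$

**Proof** Admissibility follows from $G_\tau\preceq K/\tau$. The rank is the number of eigenvalues of $K$ above $\tau$, and $\operatorname{tr}K\le m$.

Let $\Phi$ be the operator that evaluates an RKHS element at the sample, so that $\Phi\Phi^*=K$. Since $K\preceq\tau(I+G_\tau)$, we have $\|\Phi^*R\Phi\|=\|R^{1/2}KR^{1/2}\|\le\tau$. Therefore $\langle\mathbf f,R\mathbf f\rangle\le\tau\|f\|_T^2$. The triangle inequality and $R\preceq I$ complete the proof. ∎

### 2.3 Deviation of HRC

We compare HRC with the unobservable average

$$\hat V(T)=\frac1m\sum_i\big(\|\psi(y_i)\|^2-\|\psi(y_i)-\eta_T(x_i)\|^2\big),$$

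whose mean is $V(T)$. It fluctuates at order $m^{-1/2}$, but it is the same for all sufficient sets, so this fluctuation does not affect their comparison.

**Theorem 3 (Deviation of HRC)** *Let $G$ be admissible for $T$. For every distribution, with probability at least $1-4e^{-u}$,*

$$-\frac{3b(T,G)+37\sqrt{N(G)u}+16u}{m}\le Q(T,G)-\hat V(T)\le\frac{16u}{m}.$$

**Proof** Condition on $(x_{1,T},\dots,x_{m,T})$. This fixes $M$ and $\boldsymbol\eta_T$, and makes the variables $\zeta_i=\psi(y_i)-\eta_T(x_i)$ independent and centered. Put

$$\beta=\langle\boldsymbol\eta_T,M\boldsymbol\eta_T\rangle,\qquad\ell=\langle\boldsymbol\zeta,M\boldsymbol\eta_T\rangle,\qquad W=\langle\boldsymbol\zeta,A\boldsymbol\zeta\rangle .$$

Expanding $\operatorname{tr}ML=\langle\boldsymbol\psi,M\boldsymbol\psi\rangle$ gives

$$\operatorname{tr}AL=m\hat V(T)-\beta-2\ell+W.\tag{4}$$

*The linear term.* We have $\sum_i\|(M\boldsymbol\eta_T)_i\|^2\le\frac43\beta$. By Hoeffding's inequality, with probability at least $1-2e^{-u}$,

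$$2|\ell|\le2\sqrt{8\beta u/3}\le\beta+3u.\tag{5}$$

*The quadratic term.* Let $y_i'$ be conditionally independent copies of the labels, and let $\Gamma$ be the Gram matrix of the differences $\psi(y_i)-\psi(y_i')$. Since $A$ is hollow, $W$ is the expectation of $\sum_{ij}A_{ij}\Gamma_{ij}$ over the copies. The differences are symmetric, so we may multiply them by independent random signs $\epsilon_i$. For $i\ne j$ we have $\epsilon_i\epsilon_j=\frac\pi2\mathbf E[g_ig_j\mid\epsilon]$, where $g$ is a standard Gaussian vector with signs $\epsilon$. Two applications of Jensen's inequality now give

$$\mathbf Ee^{sW}\le\mathbf E\exp(s\,g^\top\tilde Ag),\qquad\tilde A=\tfrac\pi2A\circ\Gamma,$$

where $\circ$ is the entrywise product.

The matrix $\tilde A$ has trace zero, and $\|\tilde A\|_F\le2\pi\|A\|_F$. The Schur product theorem, applied to $(I\pm A)\circ\Gamma$, gives $\|\tilde A\|\le2\pi$. Diagonalizing $\tilde A$, we obtain

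$$\log\mathbf Ee^{sW}\le\frac{4\pi^2s^2\|A\|_F^2}{1-4\pi|s|}\qquad\text{for }|s|<\frac1{4\pi}.$$

The usual Chernoff argument for such a bound (Laurent and Massart, 2000) shows that, with probability at least $1-2e^{-u}$,

$$|W|\le4\pi\big(\|A\|_F\sqrt u+u\big).\tag{6}$$

Insert (5) and (6) into (4). Then use $4\pi<13$, $\beta\le\frac43b(T,G)$ and $26\|A\|_F\le37\sqrt{N(G)}$. ∎

The upper bound involves no smoothness. A poor candidate cannot obtain a high score by overfitting, however irregular its regression function is.

### 2.4 HRC Detects Dependence (Property I)

If the label kernel is characteristic, $\Delta(T)=0$ means that $y$ and $x$ are conditionally independent given $x_T$ (Fukumizu et al., 2009). It therefore suffices that HRC converge to $V(T)$.

**Corollary 4 (Consistency)** *Suppose that $\mathcal F_T$ is dense in the square integrable $\mathcal G$-valued functions of $x_T$, as it is for Gaussian and Laplace kernels. With $\tau=\sqrt m$ and $u=\log m$, $Q(T,G_\tau)\to V(T)$ in probability.*

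**Proof** By Lemma 2 and the law of large numbers, $\limsup b/m\le\mathbf E\|\eta_T-f\|^2$ almost surely for each $f\in\mathcal F_T$. Hence $b/m\to0$. Also $N\le\sqrt m$ and $\hat V(T)\to V(T)$, so Theorem 3 applies. ∎

### 2.5 HRC is Concentrated (Property II)

**Corollary 5 (Concentration)** *Let $u\le m$. With probability at least $1-6e^{-u}$, $Q(T,G_4)\le V(T)+C\sqrt{u/m}$. If $\|\eta_T\|_T\le B$, then on the same event*

$$|Q(T,G_4)-V(T)|\le C\big(\sqrt{u/m}+B^2/m\big).$$

**Proof** Combine Theorem 3 with $b\le4B^2$, $N\le m$ and Hoeffding's inequality for $\hat V(T)$. ∎

Thus $V(T)$ is estimated at the parametric rate for norms as large as $m^{1/4}$.

### 2.6 Computation

The contraction in Lemma 1 is the update

$$\theta_i\leftarrow\theta_i+1-1/[(G+\operatorname{diag}\theta)^{-1}]_{ii}.\tag{7}$$

Each iteration costs $O(m^3)$ operations and divides the error by at least three. The theorems refer to its limit.

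## 3. Feature Selection via HRC

The next result applies to any admissible matrices, so it also governs the choice of kernels and their parameters.

**Theorem 6 (Oracle Inequality)** *Fix $n$ pairs $(T,G)$, each $G$ admissible for its $T$. Let $0<\delta\le1/2$ and $u=\log(6n/\delta)$. With probability at least $1-\delta$, any two pairs with $Q(T',G')\ge Q(T,G)$ satisfy*

$$\Delta(T')\le\Delta(T)+12\sqrt{\frac{\Delta(T)u}{m}}+C\,\frac{b(T,G)+\sqrt{N(G)u}+u}{m}.$$

**Proof** The difference $\hat V(\mathcal S)-\hat V(T)$ is an average of independent copies of

$$Z=\|\psi(y)-\eta_T\|^2-\|\psi(y)-\eta\|^2=\langle\eta-\eta_T,\,2\psi(y)-\eta-\eta_T\rangle .$$

Here $\mathbf EZ=\Delta(T)$, $|Z|\le4$ and $\mathbf EZ^2\le16\Delta(T)$. Put $z=\sqrt{u/m}$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,

$$|\hat V(\mathcal S)-\hat V(T)-\Delta(T)|\le6z\sqrt{\Delta(T)}+6z^2 .$$

With probability at least $1-\delta$, this inequality and Theorem 3 hold for all $n$ pairs.

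Write $p'=\sqrt{\Delta(T')}$, $p=\sqrt{\Delta(T)}$ and $E=(3b(T,G)+37\sqrt{N(G)u}+44u)/m$. On that event, $Q(T',G')\ge Q(T,G)$ implies

$$p'^2-6zp'\le p^2+6zp+E .$$

Hence $p'\le3z+\sqrt{(p+3z)^2+E}$. Squaring gives $p'^2\le p^2+12zp+45z^2+2E$. ∎

### 3.1 Maximization over the Candidates

**Algorithm 1** HRC maximization

**Input:** Candidates $\mathcal C$, kernels $k_T$, radius $B>0$, confidence $\delta\le1/2$
**Output:** A set $\hat T\in\mathcal C$

1. Set $u=\log(6|\mathcal C|/\delta)$.
2. For each $T\in\mathcal C$, choose $\tau\ge4$ to minimize $B^2\tau+\sqrt{u\operatorname{rank}G_\tau}$.
3. Compute $A$ from $G_\tau$ by (7), and $Q(T)=Q(T,G_\tau)$ by (3).
4. Return a maximizer of $Q(T)$.

The minimum in step 2 is attained at $4$ or at an eigenvalue of $K$. The step uses no labels, so the resulting matrix is admissible.

For a fixed candidate $T^*$, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathbf E[\phi_{T^*}\otimes\phi_{T^*}]$, padded with zeros if necessary. Define the *critical dimension*

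$$D(u)=\min\{j\ge1:\ B^2\lambda_{j+1}\le\sqrt{ju}/m\}.$$

**Theorem 7 (Selection Rates)** *Let $T^*\in\mathcal C$ satisfy $\|\eta_{T^*}\|_{T^*}\le B$. The output of Algorithm 1 obeys*

$$\Delta(\hat T)\le\Delta(T^*)+12\sqrt{\Delta(T^*)u/m}+C\rho$$

*in each of the following senses.*

*(a) With probability at least $1-\delta$, for $\rho=(B^2u/m^2)^{1/3}+(B^2+u)/m$.*

*(b) With probability at least $1-2\delta$, for $\rho=\big(\sqrt{D(u)u}+u+B^2\log(m/\delta)\big)/m$.*

**Proof** By Theorem 6, Lemma 2 and step 2, it suffices to bound $B^2\tau+\sqrt{u\operatorname{rank}G_\tau}$ for the candidate $T^*$ and one value of $\tau$.

For (a), take $\tau=4+(mu/B^4)^{1/3}$ and use $\operatorname{rank}G_\tau\le m/\tau$. The sum is at most $4B^2+2(B^2mu)^{1/3}$.

For (b), write $D=D(u)$ and take

$$\tau=4+2m\lambda_{D+1}+\log(1+2m/\delta).$$

Let $\chi_i$ be the component of $\phi_{T^*}(x_{i,T^*})$ orthogonal to the first $D$ eigenvectors, and put $Y=\sum_i\chi_i\otimes\chi_i$. For independent matrices $0\preceq X_i\preceq I$, Lemmas 3.4 and 5.8 of Tropp (2012) give

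$$\mathbf E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_i\mathbf EX_i\Big).$$

Apply this to the finite-dimensional compressions of $Y$ and pass to the limit. Since $\operatorname{tr}\mathbf EY\le m$, $\|\mathbf EY\|=m\lambda_{D+1}$ and $e^s-1\le se^s$, we obtain

$$\mathbf E\,(e^{\|Y\|}-1)\le2m\,e^{2m\lambda_{D+1}} .$$

By Markov's inequality, $\|Y\|\le\tau$ with probability at least $1-\delta$.

The matrix $K$ is the sum of a matrix of rank at most $D$ and the Gram matrix of the $\chi_i$, whose norm is $\|Y\|$. On that event, therefore, $\operatorname{rank}G_\tau\le D$. The definition of $D$ gives $B^2\tau\le2\sqrt{Du}+CB^2\log(m/\delta)$. ∎

For example, let $T^*$ be sufficient, $B=1$ and $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$. For fixed $u$, the loss is $O(m^{-2\alpha/(2\alpha+1)})$. The corresponding rate for learning is $m^{-\alpha/(\alpha+1)}$ (Caponnetto and De Vito, 2007).

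If $B$ is unknown, maximize $Q(T,G_\tau)$ jointly over $T$ and $\tau\in\{4,8,\dots\}$, stopping at the first $\tau\ge m$, where $G_\tau=0$. Rounding up to this grid at most doubles $B^2\tau$ and does not increase the rank. Both bounds then hold for all $B$, with $u$ increased by $O(\log\log(4m))$.

### 3.2 Backward Elimination

Algorithm 1 evaluates every candidate. When each relevant feature is needed by a definite margin, one pass of backward elimination identifies them with $d$ evaluations.

**Corollary 8 (One Pass)** *Let $T^*$ be sufficient. Suppose that $\Delta(\mathcal S\setminus\{j\})\ge\Delta_0>0$ for $j\in T^*$, and that $\|\eta\|_{\mathcal S\setminus\{j\}}\le B$ for $j\notin T^*$. Run Algorithm 1 on the $d$ sets $\mathcal S\setminus\{j\}$. If*

$$m\ge C\Big(\frac{B\sqrt u}{\Delta_0^{3/2}}+\frac{B^2+u}{\Delta_0}\Big),$$

*then with probability at least $1-\delta$ the $|T^*|$ smallest scores $Q(\mathcal S\setminus\{j\})$ are those with $j\in T^*$.*

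**Proof** For $j'\notin T^*$, the set $\mathcal S\setminus\{j'\}$ is sufficient. On the event of Theorem 6, the calculation for Theorem 7(a) shows that every set scoring at least as high has loss less than $\Delta_0$. This excludes $\mathcal S\setminus\{j\}$ for every $j\in T^*$. ∎

Here $B$ refers to kernels on $d-1$ features, and it will usually grow with $d$.

## 4. Optimality of HRC (Property III)

Let $\psi(y)=y\in\{\pm1\}$. The *minimax loss* over a class of distributions is the infimum of the values that some selection rule guarantees with probability $0.9$ throughout the class. The rule may be randomized and need not have the form (1).

Suppose that $\mathcal C$ contains $q$ disjoint blocks with a common kernel, and that every candidate meets at most $r\le q/2$ of them. Put $v=\log(q/r)$. For disjoint groups, $r=1$ and $q=n$. For all sets of $t$ features with $d\ge2t^2$, take $q=\lfloor d/t\rfloor$ and $r=t$. Then $v$ and $\log n$ agree up to a factor depending on $t$.

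The following lemma is an instance of the mixture method of signal detection (Ingster and Suslina, 2003).

**Lemma 9 (Hidden Block)** *Let $g_1,\dots,g_j$ be orthonormal functions of mean zero in $L^2(\mu)$, and let $0<\Delta_0\le\max\{\sqrt{jv},v/2\}/m$. For $\omega\in\{\pm1\}^j$ put $f_\omega=\sqrt{\Delta_0/j}\sum_i\omega_ig_i$, and suppose that $|f_\omega|\le1$. Let the blocks be independent with law $\mu$, let the other features be constant, and let $\mathbf E[y\mid x]=f_\omega(x_S)$ for an unknown block $S$ and an unknown $\omega$. The minimax loss over these distributions is at least $\Delta_0$.*

**Proof** Let $P_S$ be the law of the sample when $\omega$ is uniform. Let $P_0$ be its law when the labels are independent fair signs. With $\omega'$ an independent copy of $\omega$,

$$\mathbf E_0\Big(\frac{dP_S}{dP_0}\Big)^2=\mathbf E\big(1+\langle f_\omega,f_{\omega'}\rangle_{L^2(\mu)}\big)^m\le\cosh(m\Delta_0/j)^j\le e^{v/2}.$$

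The last step uses $\cosh s\le\min\{e^{s^2/2},e^s\}$ for $s\ge0$. By the Cauchy-Schwarz inequality,

$$\frac1q\sum_SP_S(\hat T\text{ meets }S)\le\Big(\frac{e^{v/2}}q\sum_SP_0(\hat T\text{ meets }S)\Big)^{1/2}\le e^{-v/4}\le2^{-1/4}<0.9 .$$

If $\hat T$ does not meet $S$, then $\eta_{\hat T}=0$ and the loss is $\Delta_0$. ∎

### 4.1 Every Kernel and Every Marginal

Fix a block kernel bounded by one and a block distribution $\mu$, with eigenvalues $\lambda_j$. Let $\mathcal P(\mu)$ be the class of distributions for which some block $S$ is sufficient, $x_S\sim\mu$ and $\|\eta\|_S\le1$. Put $D=D(v)$ with $B=1$.

**Theorem 10 (Minimax Loss)** *The minimax loss $\Delta^*$ over $\mathcal P(\mu)$ satisfies*

$$\Delta^*\ge\max\Big\{\frac{\sqrt{(D-1)v}}m,\ \min\Big\{\lambda_2,\frac v{2m}\Big\}\Big\}.$$

*If the candidates are exactly the blocks, with $r=1$, and $\lambda_2\ge v/m$, then*

$$c\,\frac{\sqrt{Dv}+v}{m}\le\Delta^*\le C\,\frac{\sqrt{Dv}+v+\log m}{m}.$$

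*Algorithm 1 attains the upper bound without knowing $\mu$.*

**Proof** If $\lambda_{j+1}>0$, the span of the first $j+1$ eigenfunctions contains a $j$-dimensional space of functions of mean zero. On this space,

$$\|f\|_\infty^2\le\|f\|_S^2\le\|f\|_{L^2(\mu)}^2/\lambda_{j+1}.$$

Lemma 9 therefore applies within $\mathcal P(\mu)$ whenever $\Delta_0\le\lambda_{j+1}$.

If $D\ge2$, take $j=D-1$ and $\Delta_0=\sqrt{(D-1)v}/m$, which is less than $\lambda_D$ by the minimality of $D$. For the other term, take $j=1$. The second lower bound follows because $v\ge\log2$.

For the upper bound, apply Theorem 7(b) with $\delta=0.05$. Then $v\le u\le8v$ and $D(u)\le D(v)$. ∎

The hard distributions have independent blocks with a known law. Within the accuracy of the theorem, unknown and arbitrarily dependent features therefore cost nothing extra.

### 4.2 The Dimension-Free Bound

On $\mathbb N^2$ define

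$$k_0\big((z,w),(z',w')\big)=\tfrac12\mathbf 1\{z=z'\}+\tfrac12\mathbf 1\{z=z',\,w=w'\}.$$

**Theorem 11 (Necessity of the Three Terms)** *Consider selecting one of $d\ge2$ features, each with kernel $k_0$. Let $B\ge1$ and $v=\log d$. Over the distributions with a sufficient feature whose regression function has norm at most $B$, the minimax loss is at least*

*(a) $c\min\{1,\ (B^2v/m^2)^{1/3}+v/m\}$;*

*(b) $c_\varepsilon\min\{1,\ B^2/m^{1+\varepsilon}\}$, for every $\varepsilon\in(0,1]$ and $m\ge m_0(\varepsilon)$.*

**Proof** For (a), hold $w$ constant and let $\mu$ be uniform on $z\in\{1,\dots,2j\}$. Take

$$g_i=\sqrt j\,\big(\mathbf 1\{z=2i\}-\mathbf 1\{z=2i-1\}\big).\tag{8}$$

Then $f_\omega=\pm\sqrt{\Delta_0}$ on the support, and $f_\omega$ has an extension of squared RKHS norm $2j\Delta_0$.

First choose $\Delta_0=\frac14\min\{1,(B^2v/m^2)^{1/3}\}$ and $j=\lfloor B^2/(2\Delta_0)\rfloor$. Since $j\ge B^2/(4\Delta_0)$, we have $\Delta_0\le\sqrt{jv}/m$, so Lemma 9 applies. Next choose $j=1$ and $\Delta_0=\frac12\min\{1,v/m\}$. The larger of these two bounds gives (a).

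Part (b) is proved in Appendix A. ∎

## 5. Connections to Other Approaches

### 5.1 HSIC and Ridge Regression

HRC combines two ideas of Song et al. (2012). Their Theorem 2 removes self-interaction terms from HSIC, and their Section 6.6 uses the ridge smoother as a kernel matrix. Up to centering, the latter is also the criterion of Chen et al. (2017). For small $G$ we have $A=G-\operatorname{diag}G+O(\|G\|^2)$, which recovers the kernel matrix with its diagonal removed.

Simply deleting the diagonal of $I-R$ would not give Theorem 3. The complementary matrix would be $R+\operatorname{diag}(I-R)$, which adds a bias $\sum_i(1-R_{ii})\|\eta_T(x_i)\|^2$. This can be of order $N(G)$ even when $\eta_T$ is very smooth. Lemma 1 avoids the extra term.

### 5.2 Wrappers

A wrapper compares the risks of predictors trained on each candidate. Even exact knowledge of these risks does not give the rate (2).

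**Proposition 12 (Limit of Wrappers)** *For every learning algorithm and all large $m$, there is a distribution on two features with the following properties.*

- *Feature 1 is sufficient, with a regression function of $k_0$-norm at most one.*
- *Feature 2 takes two values and has loss at least $1/(44\sqrt m)$.*
- *With probability at least $0.9$, the predictor learned from feature 1 has larger squared-error risk than the empirical label averages given feature 2.*

**Proof** Use (8) with $j=\lceil10\sqrt m\rceil$ and $\Delta_0=a^2=1/(2j)$. Let feature 1 have law $\mu$ and let $\eta=f_\omega$. Let feature 2 be the sign of $f_\omega$ times an independent sign of mean $1/\sqrt2$. Its loss is $a^2/2$, so the label averages have excess risk $a^2/2+O_P(1/m)$.

Draw $\omega$ uniformly. Given feature 1 and the labels, the $\omega_i$ are independent with means $\bar\omega_i=\tanh(U_i\operatorname{artanh}a)$. Here $U_i$ is the sum of $y\operatorname{sign}g_i$ over the sample. Thus

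$$\mathbf E\bar\omega_i^2\le2a^2\big(m/j+m^2a^2/j^2\big)\le0.011 .$$

Let $\hat g$ be the learned predictor normalized in $L^2(\mu)$, or zero if that predictor is zero. The excess risk of the learned predictor is at least $a^2-\langle f_\omega,\hat g\rangle^2$. Conditional independence and Bessel's inequality give

$$\mathbf E\langle f_\omega,\hat g\rangle^2\le\frac{a^2}j\Big(1+\sum_i\mathbf E\bar\omega_i^2\Big)\le a^2(1/j+0.011).$$

By Markov's inequality, the excess risk is at least $3a^2/4$ with probability at least $0.95$ for large $m$. Averaging over $\omega$ yields a distribution with the stated properties. ∎

The proof also shows that learning over the unit ball cannot in general be faster than $m^{-1/2}$.

### 5.3 Variance Estimation and Testing

Quadratic estimates of noise variance are classical (Hall et al., 1990), and Kline et al. (2020) use hollow forms to remove heteroscedastic bias in linear models. Nearest neighbor versions have been applied to feature selection, with rates that depend on the dimension (Devroye et al., 2018; Azadkia and Chatterjee, 2021). McClean et al. (2024) and Aronow and Lopatto (2026) study related functionals over Hölder classes. Kong and Valiant (2018) estimate explained variance from fewer observations than learning needs, under structural and moment assumptions on the design.

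The order $\sqrt D/m$ is familiar from Gaussian signal detection (Baraud, 2002). Comminges and Dalalyan (2012) use testing statistics for variable selection when the design density is known. Beretta et al. (2025) obtain a square-root saving for noiseless Boolean functions. Theorem 7 obtains this saving for general bounded kernels, noisy labels and unknown designs.

### 5.4 Vector Balancing

Positive semidefinite matrices with unit diagonal that are small in prescribed directions appear in factor analysis (Saunderson et al., 2012) and vector discrepancy (Nikolov, 2013). The covariance of the Gram-Schmidt walk design is such a matrix and is dominated by a ridge matrix (Harshaw et al., 2024). The existence of a matrix with unit diagonal below a multiple of $R$ is therefore not new. Lemma 1 gives a direct construction, together with the bound on $\|I-M\|_F$ on which the selection rate depends.

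## 6. Conclusion

When a sufficient candidate has a regression function of bounded RKHS norm, maximizing HRC selects features at rate $m^{-2/3}$ or better for a fixed number of candidates. No other assumption on the feature distribution is needed. In the setting of Theorem 10, no selection rule does essentially better for any kernel or marginal.

The guarantees are statistical. Outside the setting of Corollary 8, the algorithm enumerates the candidates, and we have not evaluated it experimentally. The additive $\log m/m$ in Theorem 10 and the factor $m^\varepsilon$ in Theorem 11 remain to be resolved.

## Appendix A. Proof of Theorem 11(b)

We hide the sufficient feature among cells on which two features are both sufficient. The construction draws on Poissonized moment matching (Wu and Yang, 2016), masking cells (Canonne et al., 2018), and the imitation of alternatives by mixtures of null distributions (Shah and Peters, 2020). All constants in this appendix depend only on $\varepsilon$.

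**Parameters.** Put $p=\lceil2/\varepsilon\rceil$ and $h=m^{-\varepsilon}$. By invertibility of the Vandermonde matrix, there are weights $\alpha_0,\dots,\alpha_p$ with

$$\sum_i\alpha_i\,i^l=\mathbf 1\{l=1\}\qquad(0\le l\le p).$$

Set

$$\gamma=\frac1{1+2\sum_i|\alpha_i|},\qquad H=\Big\lceil\frac{8m}{\gamma h}\Big\rceil,\qquad J=\lceil h^{-p-1}\rceil,\qquad a^2=\min\Big\{1,\frac{B^2}{2pH}\Big\}.$$

**Cells.** Features $3,\dots,d$ are constant. The remaining space is divided into $H$ cells. A point of a cell is $\xi=(s_1,w_1,s_2,w_2)$, with $s_1,s_2\in\{\pm1\}$ and $w_1,w_2\in\{1,\dots,J\}$. For $g\in\{1,2\}$, feature $g$ equals $(z,w_g)$, where $z$ encodes the cell and $s_g$.

Each cell receives a finite measure on the pairs $(\xi,y)$, of one of two kinds.

- The *signal* $\nu_g$ has mass $\gamma h$, uniform $\xi$, and label mean $as_g$.
- A *mask* has mass at most $p^2h$ and is supported on at most $p$ points $\xi$. These points have distinct values of $w_1$ and distinct values of $w_2$. The label mean at each is $a$ or $-a$.

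If all cells are masks or copies of $\nu_g$, then feature $g$ is sufficient for the normalized sum of the measures. Under $k_0$, a function $f_1(z)+f_2(z,w)$ has squared norm at most $2\sum f_1^2+2\sum f_2^2$. Each signal contributes $4a^2$ and each mask at most $2pa^2$. The squared norm of the regression function is thus at most $2pHa^2\le B^2$.

**Imitating a signal by masks.** Laws of count vectors on the pairs $(\xi,y)$ lie in a commutative Banach algebra, with convolution as product and the $\ell_1$ norm. Let $\delta_{\xi,y}$ be the law of a single observation at $(\xi,y)$. The Poisson law with intensity $\nu$ is

$$\Pi(\nu)=\exp\sum_{\xi,y}\nu(\xi,y)(\delta_{\xi,y}-1).$$

Fix $g$ and put $X_\xi=\sum_y\frac12(1+yas_g)(\delta_{\xi,y}-1)$, which has norm at most $2$. With independent uniform points $\xi_1,\xi_2,\dots$,

$$\Pi(\nu_g)=1+\sum_{l\ge1}\frac{(\gamma h)^l}{l!}\,\mathbf E\big[X_{\xi_1}\cdots X_{\xi_l}\big].$$

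We make three changes, each with error $O(h^{p+1})$ in norm.

1. Drop the terms with $l>p$.
2. Drop the tuples in which a value of $w_1$ or of $w_2$ is repeated. These have probability $O(1/J)$.
3. Replace each $X_\xi$ by $h^{-1}\sum_i\alpha_i\exp(ihX_\xi)=X_\xi+O(h^p)$.

Now expand the products. Each factor $\exp(i_1hX_{\xi_1}+\dots+i_lhX_{\xi_l})$ is the Poisson law of a mask. Hence there is a finitely supported signed measure $\sigma_g$ on masks with

$$\Pi(\nu_g)=1+\int\Pi\,d\sigma_g+O(h^{p+1}).\tag{9}$$

Its total variation is at most $\exp(\gamma\sum_i|\alpha_i|)-1<1$. Its total mass is zero because $\sum_i\alpha_i=0$.

**Two priors.** Let $\sigma_g^\pm$ be the positive and negative parts of $\sigma_g$. Let $\pi_1$ be the normalization of the unit mass at $\nu_1$ plus $\sigma_1^-+\sigma_2^+$. Define $\pi_2$ by exchanging the indices. The normalizing constants are equal and lie in $[1,2]$, so each prior gives its signal probability at least $1/2$. Subtracting the two instances of (9) gives

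$$\Big\|\int\Pi\,d\pi_1-\int\Pi\,d\pi_2\Big\|_1=O(h^{p+1}).$$

Under hypothesis $g$, draw the $H$ cells independently from $\pi_g$ and observe their Poisson counts. The two laws of the observations are within total variation

$$O(Hh^{p+1})=O(m^{1-p\varepsilon})=o(1).$$

**Reduction to selection.** With probability $1-o(1)$, at least $H/4$ cells are signals. The total intensity is then at least $2m$, and the signals carry at least a fraction $\gamma/(4p^2)$ of it. On signal cells the other nonconstant feature has conditional label mean zero. Its loss, and hence that of every constant feature, is therefore at least $a^2\gamma/(4p^2)$.

With probability $1-o(1)$, there are also at least $m$ observations. The first $m$ of them, in random order, are an independent sample from the normalized intensity. A selection rule applied to this sample is a test between the two hypotheses, so under one of them it misses feature $g$ with probability at least $1/2-o(1)$.

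For large $m$, some distribution in the class thus gives loss at least $a^2\gamma/(4p^2)$ with probability above $0.1$. Since $H=O(m^{1+\varepsilon})$, this proves the claim. ∎
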